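# HOW MUCH MEMORY BFGS NEEDS WHEN UPDATES ARE SKIPPED

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study limited-memory BFGS with exact line searches on $n$-dimensional strictly convex quadratics when some updates are skipped and the method may choose which old pairs to discard. We characterize the choices that preserve the full-memory bound of $n+p$ iterations for $p$ skips; in the worst case, exactly $\min\{p+1,n-1\}$ pairs are needed. If the skips form at most $r$ consecutive blocks, with $r$ known, and only $c$ pairs may be carried across a block, we give a method that stores $c+1$ pairs and terminates within
$$n+p+\max\{r-c,0\}\left\lfloor \frac{n-2}{c+1}\right\rfloor$$
iterations. For $n\ge c+3$ and suitable, possibly very long, blocks, this bound is optimal on almost every quadratic. The comparison is with all rules that carry at most $c$ pairs, do not merge pairs, and discard nothing between the first skip of a block and the next update.

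**Key words.** quasi-Newton, BFGS, limited memory, update skipping, quadratic termination, lower bounds

## 1. Introduction

With exact line searches, the BFGS method minimizes a strictly convex quadratic in $n$ variables in at most $n$ iterations. This property tolerates a considerable loss of information. Nocedal [13] showed that it survives when only the most recent pairs of steps and gradient changes are stored. Gibson, O'Leary, and Nazareth [11] showed that any selection containing the newest pair will do. They also proved that full-memory Broyden methods need at most $n+p$ iterations when $p$ updates are skipped. The two economies appeared to be incompatible: in a three-dimensional example with one stored pair and alternate updates skipped, they observed no termination in 100 iterations of exact arithmetic [11, §3.2].

We determine how far the two can be combined. The skipped iterations are imposed on the method, but the method decides which old pairs to keep. In §2 we show that one pair can stand for a whole run of consecutive updates, and we derive the bound in the abstract. In §3 we give a necessary and sufficient condition for termination in $n+p$ iterations, valid for every pattern of skips and every way of discarding pairs.

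The main lower bound is in §4. Suppose that the method carries at most $c$ pairs across each block of skips and discards nothing in a block after its first skip. Then it can guarantee termination, whatever the lengths of the blocks, if and only if some $c+1$ runs together contain $n-1$ updates. The negative half allows unlimited memory within runs and advance knowledge of the quadratic. Its proof does not give useful bounds on the block lengths. If the line searches inside the blocks are slightly perturbed, blocks of length $n$ suffice.

Our positive results use an idea of Beale [3], who maintained conjugacy after a restart by retaining one extra direction; see also Nazareth and Nocedal [12] on termination with variable storage. Ek and Forsgren [9] describe further limited-memory methods that reproduce conjugate gradients. Berahas, Curtis, and Zhou [4] reproduce full-memory BFGS matrices by aggregation, using up to $n$ pairs. On the negative side, Forsythe [10] studied restarted conjugate gradients, and Crowder and Wolfe [6] and Powell [15] studied conjugate gradients with an arbitrary first direction. Each of these negative results concerns one recurrence. We know of no earlier lower bound that ranges over the rules for discarding pairs.

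**Notation.** We minimize $f(x)=\frac12x^TAx-b^Tx$, where $A$ is symmetric positive definite of order $n\ge2$. The gradient at $x_k$ is $g_k$, and $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$. A *problem* is a pair $(A,g_0)$, and "almost every" refers to Lebesgue measure. Once a gradient is zero, all later ones are taken to be zero. Coordinate vectors are written $e_v$. A vector is *cyclic* for a symmetric matrix if it is orthogonal to no eigenvector, or equivalently if its Krylov space is the whole space. A *form* is a homogeneous polynomial.

## 2. Limited Memory with Skipped Updates

A *pattern* labels each iteration as updated or skipped. A *run* is a maximal block of consecutive updated iterations, and a *pause* is a maximal block of consecutive skipped ones. A *schedule* for the pattern is a sequence of index sets with
$$M_0=\emptyset,\qquad M_{k+1}\subseteq M_k\cup\{k\},\qquad k\in M_{k+1}\iff k\text{ is updated}.$$
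Iteration $k$ performs an exact line search along $-H_kg_k$. Here $H_k$ results from applying the BFGS updates for $(s_j,y_j)$, $j\in M_k$, in order, to a positive multiple of a fixed positive definite matrix $H_0$. After a change of variables, $H_0=I$.

The *memory* of a schedule is $\max_k|M_k|$. Its *carry* is the maximum of $|M_{k+1}|$ over skipped $k$. It is *steady* if $M_{k+1}=M_k$ whenever both $k-1$ and $k$ are skipped.

**Example.** Ordinary limited-memory BFGS with $m$ pairs, in which a skip leaves the matrix unchanged, has a steady schedule with carry at most $m$. So do the variants in [11] that vary the number of pairs up to $m$, dispose of old pairs, or back up, when combined with such skips. The variants that merge pairs are not covered by our definition.

A *state* consists of a vector $g$ and a set of pairs $(s_j,y_j=As_j)$ whose steps $s_j$ are nonzero, mutually conjugate, and orthogonal to $g$. We associate with it the matrices
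$$R_j=\frac{y_jy_j^T}{s_j^Ty_j},\qquad C=A-\sum_jR_j.$$
The following lemma identifies the method with a truncated conjugate direction method; compare [14].

**LEMMA 2.1.** *In a state with $g\ne0$ we have $g^TCg>0$, and the search direction is a positive multiple of*
$$d=-g+\sum_j\frac{y_j^Tg}{s_j^Ty_j}s_j. \tag{2.1}$$
*The next gradient and the matrix associated with the new pair are*
$$g^+=g-tCg,\quad t=\frac{g^Tg}{g^TCg},\qquad R^+=\frac{Cgg^TC}{g^TCg}. \tag{2.2}$$
*The vector $g^+$ is orthogonal to $g$ and forms a state with any subset of the old and new pairs.*

*Proof.* If $s^Tg=0$, the BFGS update of $H$ by $(s,y)$ maps $g$ to $(I-sy^T/s^Ty)Hg$. Repeating this and using conjugacy gives (2.1). Hence $Ad=-Cg$ and $d^Tg=-g^Tg\neq0$. Since $Cs_j=0$, the direction $d$ is conjugate to every $s_j$, and $g^TCg=d^TAd>0$. The remaining claims follow by substitution. □

Rescaling $g$ by a nonzero number only rescales later gradients, so we do this freely. The next lemma lets us pass from one example to almost all problems.

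**LEMMA 2.2.** *Fix the updates and discards for finitely many iterations. Let the starting state range over a family in which $A$, $g$, and the $R_j$ are polynomials in a parameter $z$. Then there is a polynomial $\Phi$ such that the final gradient is nonzero if and only if $\Phi(z)\ne0$.*

*Proof.* Put $\Phi_0=1$. Suppose that $g_0,\dots,g_{k-1}$ are nonzero exactly where $\Phi_k\ne0$, and that there $g_k$ and all the $R_j$ are polynomials divided by powers of $\Phi_k$. Let $\Phi_{k+1}$ be $\Phi_k$ times the numerator of $g_k^TC_kg_k$. Lemma 2.1 gives the same statement for $k+1$. □

### 2.1. One Pair for Each Run

We now show which pairs are redundant.

**LEMMA 2.3.** *Let $(J_k)$ be a schedule such that $j\in J_k$ implies $J_j\subseteq J_k$. Let $(M_k)$ be a schedule with*
$$\{j\in J_k: j+1\notin J_k\}\subseteq M_k\subseteq J_k\qquad(k\le K).$$
*Then the two schedules give the same iterates through $x_{K+1}$. If $|J_K|=n-1$, then $g_{K+1}=0$.*

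*Proof.* Suppose that the iterates agree through $x_k$, and let $j\in J_k\setminus M_k$. Then $j,j+1\in J_k$. By (2.1), for $i=j,j+1$,
$$g_i\in\operatorname{span}\{s_l:l\in J_i\cup\{i\}\}\subseteq\operatorname{span}\{s_l:l\in J_k\}.$$
The gradient $g_k$ is orthogonal to this space, so $y_j^Tg_k=0$ and pair $j$ contributes nothing to (2.1). This proves the first claim. If $|J_K|=n-1$ and $g_K\neq0$, then $g_{K+1}$ is orthogonal to $n$ nonzero conjugate steps and must vanish. □

When there is no room for one pair per run, some runs must be given up. The rule in Figure 2.1 gives up short ones. It needs a bound $r$ on the number of pauses, but not their positions or lengths.

> Put $L=\lfloor (n-2)/(c+1)\rfloor$. Maintain a list of saved pairs and at most one working pair.
>
> For $k=0,1,\dots$
>
> 1. Take a step using all stored pairs. Stop if $g_{k+1}=0$.
> 2. If $k$ is updated, make $(s_k,y_k)$ the working pair, overwriting any previous one.
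> 3. If $k$ is skipped and $k-1$ was updated, a run has just ended. If its length is at most $L$ and fewer than $\max\{r-c,0\}$ runs have been rejected, *reject* it by discarding the working pair. Otherwise *save* it by moving the working pair to the list.

FIG. 2.1. *A rule with carry $c$.*

**THEOREM 2.4.** *Let $c,r\ge0$. If the pattern has $p$ skips in at most $r$ pauses, the rule in Figure 2.1 is steady, has carry at most $c$ and memory at most $c+1$, and terminates on every problem within*
$$n+p+\max\{r-c,0\}\left\lfloor\frac{n-2}{c+1}\right\rfloor \tag{2.3}$$
*iterations.*

*Proof.* Let $J_k$ consist of the iterations before $k$ that belong to a saved run or to the run of the working pair. Lemma 2.3 applies. Since $|J_k|$ grows by at most one at a time, $|J_k|\le n-1$ whenever iteration $k$ is performed, and $|J_k|\le n-2$ if the method does not stop there.

Suppose that a $(c+1)$st run is saved. Every saved or rejected run is followed by a pause, so at most $r-c-1$ runs have been rejected. Each saved run therefore has length at least $L+1$. Then $|J_k|\ge(c+1)(L+1)\ge n-1$, a contradiction. This proves the storage bounds.

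Every iteration before $k$ is skipped, lies in a rejected run, or lies in $J_k$. Thus $k\le p+\max\{r-c,0\}L+n-1$. □

## 3. Termination in $n+p$ Iterations

In this section $K=n+p-1$, the iterations $0,\dots,K-1$ comprise $n-1$ updates and $p$ skips, and iteration $K-1$ is updated. Full-memory BFGS then has $g_{K+1}=0$. We ask which schedules share this property.

An index $j<K-1$ is *closing* if $j$ is updated and $j+1$ is skipped. It is *exceptional* if, in addition, the pause after it has even length and ends at $K-2$. At most one index is exceptional.

**THEOREM 3.1.** *Consider the condition*
$$j\in M_K\ \text{ for each nonexceptional closing }j,\qquad j\in M_{K-1}\ \text{ for an exceptional }j. \tag{3.1}$$
*A schedule that satisfies (3.1) has $g_{n+p}=0$ on every problem. A schedule that violates it has $g_{n+p}\ne0$ on almost every problem.*

The proof builds examples from the last iteration backward. The *tail from $i$* is the schedule $M_k\cap[i,\infty)$, $k\ge i$, regarded as starting at iteration $i$ with empty memory.

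**LEMMA 3.2.** *Let $B$ be positive definite of order $d\ge2$, and let $h$ be cyclic for $B$. Then $h^\perp$ has a basis of cyclic vectors, each of which is taken to a nonzero multiple of $h$ by (2.2) with $C=B$.*

We call these vectors *predecessors* of $h$.

*Proof.* Take a basis of eigenvectors $u$ of the compression of $B$ to $h^\perp$. Each satisfies $Bu=\mu u+\beta h$, where $\mu=u^TBu/u^Tu$. Since $h$ is cyclic, $\beta\ne0$. Formula (2.2) takes $u$ to $-(\beta/\mu)h$. If $v$ is an eigenvector of $B$ with eigenvalue $\lambda$, then $(\lambda-\mu)v^Tu=\beta v^Th\ne0$, so $u$ is cyclic. □

**LEMMA 3.3.** *Let $k\ge j+1$, and suppose that the tail from $j+1$ has $g_k\ne0$ on some problem of dimension $d$. Then the tail from $j$ has $g_k\neq0$ on some problem of dimension $d+1$ if $j$ is updated, and of dimension $d$ if $j$ is skipped and $d\ge2$.*

*Proof.* Let $(B,h)$ be the given problem. If $j$ is skipped, Lemma 2.2 allows us to take $h$ cyclic, and we start from a predecessor.

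If $j$ is updated, adjoin a coordinate vector $e_0$, choose $\lambda>0$ and $\varepsilon\ne0$, and put
$$a=e_0+\frac{\varepsilon}{\lambda}h,\qquad A=\lambda aa^T+\operatorname{diag}(0,B),\qquad g_j=e_0. \tag{3.2}$$
By (2.2), $R_j=\lambda aa^T$ and $g_{j+1}=-(\varepsilon/\lambda)h$. Rescale $g_{j+1}$ to $h$. The resulting state is also defined at $\varepsilon=0$. There the subsequent gradients are those of $(B,h)$, whether or not pair $j$ is stored. By continuity, $g_k\ne0$ for small $\varepsilon$. □

*Proof of Theorem 3.1.* Suppose that (3.1) holds, and let $J_k$ contain all updated iterations before $k$. If no index is exceptional, Lemma 2.3 gives the result. If $j$ is exceptional, the lemma gives the full-memory iterates through $x_K$, and it remains to show that $y_j^Tg_K=0$. We may assume that $g_K\neq0$.

The span of the $n-2$ steps indexed by $J_{j+1}$ contains $g_j$. Its orthogonal complement is a plane containing $g_{j+1},\dots,g_K$. Consecutive gradients are orthogonal and $K-j-1$ is odd, so $g_K\perp g_{j+1}$. Hence $y_j^Tg_K=0$.

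Now suppose that (3.1) fails, and let $j$ be the largest index at which it fails. Let the following pause have length $N$, put $i=j+N+1$, and let $d-1\ge1$ be the number of updates among $i,\dots,K-1$. Let $k_0>j$ be the first index with $j\notin M_{k_0}$. We show that the tail from $j$ has $g_{K+1}\ne0$ on a problem of dimension $d+1$. Repeated use of Lemma 3.3 then gives an example in dimension $n$, and Lemma 2.2 completes the proof.

*Step 1.* We find a $d$-dimensional problem for the tail from $j+1$, with matrix $B$ and gradients $h_k$, such that
$$h_K\ne0,\qquad h_{j+1}^Th_k\ne0\ \text{ for some }k\in[k_0,K]. \tag{3.3}$$
Start with the tail from $K$ in dimension one and apply Lemma 3.3 back to iteration $i$. This gives $(B,h_i)$ of dimension $d$ with $h_K\ne0$. By Lemma 2.2 we may take $h_i$ cyclic. We choose $h_{i-1},\dots,h_{j+1}$, up to scale, as successive predecessors.

If $d\ge3$, we can arrange that $h_{j+2}$ is not parallel to $h_K$. For $N\ge2$ there are at least two independent choices of $h_{j+2}$. For $N=1$, the maximality of $j$ and Lemma 2.3 show that $h_K$ is a full-memory gradient. It is therefore orthogonal to step $i$, which is parallel to $h_i=h_{j+2}$. In either case the predecessors of $h_{j+2}$ span $h_{j+2}^\perp$, so one of them is not orthogonal to $h_K$.

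If $d=2$, then $i=K-1$, and the gradients alternate between two orthogonal lines. For odd $N$, the vector $h_{j+1}$ is parallel to $h_K$. For even $N$ it is parallel to $h_{K-1}$; in this case $j$ is exceptional, so $k_0\le K-1$. This proves (3.3).

*Step 2.* Use (3.2) with $h=h_{j+1}$, again rescaling $g_{j+1}$ to $h$. Since $h_K\neq0$, the gradients through $g_{K+1}$ are smooth in $\varepsilon$ near zero. Let $\xi_k$ and $\eta_k$ be the derivatives at $\varepsilon=0$ of $e_0^Tg_k$ and $e_0^TC_kg_k$.

While pair $j$ is stored, $e_0^TC_k=0$. Thus $\eta_k=0$ for $j<k<k_0$, and $\xi_{k_0}=0$. For $k_0\le k\le K$, formula (2.2) and $Ae_0=\lambda e_0+\varepsilon h$ give
$$\eta_k=\lambda\xi_k+h^Th_k-\sum_{l\in M_k}\theta_{kl}\eta_l,\qquad \xi_{k+1}=\xi_k-t_k\eta_k. \tag{3.4}$$
Here $t_k>0$ and $\theta_{kl}=h_l^TC_lh_k/h_l^TC_lh_l$ are computed in the $d$-dimensional problem and do not depend on $\lambda$.

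Let $k_1$ be the first index in $[k_0,K]$ with $h^Th_{k_1}\ne0$. By induction in (3.4), $\eta_k$ and $\xi_{k+1}$ vanish for $k_0\le k<k_1$, and are polynomials in $\lambda$ of degree exactly $k-k_1$ for $k_1\le k\le K$. Choose $\lambda>0$ with $\xi_{K+1}\ne0$. Then $g_{K+1}\ne0$ for small nonzero $\varepsilon$. □

**COROLLARY 3.4.** *The least memory that guarantees termination within $n+p$ iterations, for all problems and all patterns with $p$ skips, is $\min\{p+1,n-1\}$. This remains true if the schedule may depend on the problem.*

*Proof.* The first $n-1$ updates lie in at most $\min\{p+1,n-1\}$ runs, and one pair per run suffices. Conversely, place $\min\{p,n-2\}$ isolated skips between these updates and any remaining skips at the start. No index is exceptional, so (3.1) requires all the closing pairs in addition to pair $K-1$. There are finitely many schedules, so almost every problem defeats all those with less memory. □

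**Example.** The exception in (3.1) affects ordinary limited-memory BFGS. Take $n=3$ and one stored pair, as in [11, §3.2], but update at iterations $0,3,6,\dots$ instead of at alternate iterations. Then $K=4$, index $0$ is exceptional, and $M_3=\{0\}$. The method terminates within five iterations on every problem, although it skips more often.

## 4. A Lower Bound for All Steady Schedules

We now allow termination to be delayed. Fix positive run lengths $L_1,\dots,L_{r+1}$. The pattern begins with the first run, and successive runs are separated by pauses of lengths $N_1,\dots,N_r$. Let $K=\sum L_i+\sum N_i$, so that iteration $K$ follows the last update. Let $\Lambda$ be the sum of the $c+1$ largest $L_i$, or of all of them if $r<c$.

**THEOREM 4.1.**

1. *If $\Lambda\ge n-1$, then for any pause lengths there is a steady schedule with carry at most $c$ and memory at most $c+1$ that has $g_{K+1}=0$ on every problem.*
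2. *If $\Lambda\le n-2$, there are pause lengths for which, on almost every problem, every steady schedule with carry at most $c$ has $g_{K+1}\ne0$.*

For part 1, select the runs counted in $\Lambda$. Save all of them but the last, reject every other run, and apply Lemma 2.3.

Part 2 needs two ingredients. In §4.1 we show that steepest descent, which is what the method performs during a pause, generically satisfies no algebraic constraint. In §4.2 we construct a matrix on which $c$ pairs always leave room for another run. The proof is completed in §4.3.

### 4.1. Steepest Descent Has Zariski Dense Orbits

For a symmetric matrix $B$ of order $d$, put
$$T_B(h)=(h^TBh)h-(h^Th)Bh.$$
Up to scale this is (2.2) with $C=B$. Akaike [1] showed that the directions of its iterates approach a cycle of length two. Nevertheless, for $d\ge3$ a generic orbit lies on no algebraic hypersurface.

**LEMMA 4.2.** *Let $d\ge3$, $\lambda_i=2^i$, $B=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and $T=T_B$. Let $\mathcal F$ be the field of complex rational functions of $h$ that are homogeneous of degree zero. Then $F\mapsto F\circ T$ is an injective endomorphism of $\mathcal F$ that fixes only the constants.*

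*Proof.* By Lemma 3.2, the image of $T$ contains a nonzero multiple of every real vector with no zero coordinate. No nonzero form vanishes on this image, so the endomorphism is defined and injective.

Suppose that $F\circ T=F$. Sign changes of coordinates commute with $T$. The elementary symmetric functions of the sign-changed copies of $F$ are therefore invariant too, and they are rational in $w_i=h_i^2$. If they are constant, so is $F$. It thus suffices to treat invariants of
$$\tau(w)_i=\ell_i(w)^2w_i,\qquad \ell_i(w)=\sum_j(\lambda_j-\lambda_i)w_j.$$

*Step 1: $\tau$ has finite fibers on the set where every $\ell_i\neq0$.* Let $w'=\tau(w)$ with $w$ in this set. Then $w'\ne0$ and
$$\sum_i \frac{w_i'}{\ell_i(w)}=\sum_i\ell_i(w)w_i=0.$$
Either $\sum w_j=0$, or $\mu=\sum\lambda_jw_j/\sum w_j$ is one of the finitely many zeros of $\sum w_i'/(\mu-\lambda_i)$. Each possibility determines $(\ell_i(w))_i$, and hence $w$, up to scale. Since $\tau$ is cubic, at most three scales are possible.

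*Step 2: reduction to Laurent polynomials.* Write a nonzero invariant as $P/Q$, with coprime forms of the same degree $D$. Coprimality gives $P\circ\tau=EP$ and $Q\circ\tau=EQ$ for a nonzero form $E$ of degree $2D$.

Each irreducible component of $\{E=0\}\subset\mathbb C^d$ has dimension $d-1$ and is mapped into $\{P=Q=0\}$, which has dimension at most $d-2$. By Step 1, the component is one of the hyperplanes $\ell_i=0$. Hence $E$ is a constant times $\prod\ell_i^{b_i}$, with $\sum b_i=2D$.

It follows that $P^2/\prod w_i^{b_i}$ and $Q^2/\prod w_i^{b_i}$ are Laurent polynomials $G$, homogeneous of degree zero, that satisfy $G\circ\tau=\kappa G$ with a constant $\kappa\ne0$. It remains to show that any such $G\neq0$ is constant.

*Step 3: behavior near a coordinate plane.* Write
$$G=\sum_\beta G_\beta(w_1,w_2)\,w_3^{\beta_3}\cdots w_d^{\beta_d},$$
with every listed $G_\beta$ nonzero, and let $\nu$ be the least value of $\beta_3+\dots+\beta_d$.

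Take $w=(w_1,w_2,\varepsilon z_3,\dots,\varepsilon z_d)$ with $w_1,w_2>0$. At $\varepsilon=0$, one application of $\tau$ inverts $w_1/w_2$, and so replaces $\mu=(\lambda_1w_1+\lambda_2w_2)/(w_1+w_2)$ by $\lambda_1+\lambda_2-\mu$. Consequently $\tau^2(w)$ is proportional to a vector with entries $w_1+O(\varepsilon)$, $w_2+O(\varepsilon)$, and $\varepsilon\rho_jz_j+O(\varepsilon^2)$ for $j\ge3$, where
$$\rho_j(\mu)=\left[\frac{(\mu-\lambda_j)(\mu-\lambda_1-\lambda_2+\lambda_j)}{(\mu-\lambda_1)(\mu-\lambda_2)}\right]^2.$$
Compare the terms of order $\varepsilon^\nu$ in $G\circ\tau^2=\kappa^2G$. For every listed $\beta$ with sum $\nu$ we obtain $\prod_j\rho_j^{\beta_j}=\kappa^2$, as an identity of rational functions of $\mu$.

At $\mu=\lambda_j$ the function $\rho_j$ vanishes. Every other $\rho_l$ is finite and nonzero there, because $\lambda_j+\lambda_l\ne\lambda_1+\lambda_2$. Thus $\beta=0$ and $\nu=0$.

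Every monomial $w^\alpha$ of $G$ therefore has $\alpha_3+\dots+\alpha_d\ge0$, that is, $\alpha_1+\alpha_2\le0$. The same argument gives $\alpha_i+\alpha_j\le0$ for every pair $i<j$. These quantities sum to $(d-1)\sum\alpha_i=0$, so all of them vanish. Since $d\ge3$, we conclude that $\alpha=0$. □

The passage from the absence of invariants to dense orbits is a known principle; see Amerik and Campana [2]. We need a version for arithmetic progressions, and we include the standard Casoratian argument of difference algebra [5].

Let $\phi_1,\dots,\phi_\nu$ be the monomials of a degree $D\ge1$ in $d$ variables. For integers $a\ge0$ and $q\ge1$, define the polynomial
$$W_{D,a,q}(B,h)=\det\left[\phi_i\big(T_B^{\,a+q(j-1)}h\big)\right]_{i,j=1}^{\nu}.$$
It vanishes exactly when some nonzero form of degree $D$ vanishes at the $\nu$ indicated iterates. Its vanishing is therefore unaffected by orthogonal changes of coordinates and by rescaling $h$.

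**PROPOSITION 4.3.** *If $d\ge3$, none of the polynomials $W_{D,a,q}$ is identically zero.*

*Proof.* Take $B$ as in Lemma 4.2, and write $\sigma F=F\circ T$ and $\theta=\sigma^q$. If $\theta F=F$, the elementary symmetric functions of $F,\sigma F,\dots,\sigma^{q-1}F$ are fixed by $\sigma$. They are constant, and hence so is $F$.

Put $\psi=(\phi_1,\dots,\phi_\nu)/h_1^D\in\mathcal F^\nu$, and suppose that $\psi,\theta\psi,\dots,\theta^{\nu-1}\psi$ are dependent over $\mathcal F$. Then for some $1\le k<\nu$, the first $k$ of them are independent and their span $V$ contains $\theta^k\psi$. Since $\theta$ preserves nonzero minors, $\theta\psi,\dots,\theta^k\psi$ also span $V$.

The unique reduced row echelon basis of $V$ is therefore fixed by $\theta$ and has constant entries. Some nonzero constant vector then annihilates $\psi$, contradicting the linear independence of monomials. Thus $W_{D,0,q}\not\equiv0$. Applying $\sigma^a$ to the determinant of $\psi,\dots,\theta^{\nu-1}\psi$ gives the general case. □

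Call $(B,h)$ *free* if all the $W_{D,a,q}(B,h)$ are nonzero. For a free pair and any nonzero form $\Phi$,
$$\{k\ge0:\Phi(T_B^kh)=0\}\ \text{ does not contain arbitrarily long arithmetic progressions.} \tag{4.1}$$

### 4.2. Spider Matrices

The *graph* of a symmetric matrix has an edge for each nonzero off-diagonal entry. The next lemma is a variant of Duarte's construction of matrices on trees [7].

**LEMMA 4.4.** *Let a forest on $d$ vertices have one marked vertex in each component, and let $h$ be cyclic for a symmetric matrix $B$ of order $d$. In some orthonormal basis, the graph of $B$ is the forest and the support of $h$ is the set of marked vertices.*

*Proof.* We use induction on $d$, the case $d=1$ being clear. If there are several components, divide an orthonormal eigenbasis into groups of the corresponding sizes. The projection of $h$ on the span of each group is cyclic there, and the induction hypothesis applies.

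If there is one component, assign $h/\|h\|$ to its marked vertex $v$. The projection of $Bh$ on $h^\perp$ is cyclic for the compression of $B$. Indeed, an eigenvector of the compression orthogonal to it would be an eigenvector of $B$ orthogonal to $h$. Delete $v$, mark its neighbors, and apply the induction hypothesis. □

Assume from now on that $\Lambda\le n-2$. A *plan* specifies which pairs are discarded at each update and at the first iteration of each pause, subject to carry at most $c$. Pairs are named by their run and their position in it. There are finitely many plans, and for any pause lengths they describe all steady schedules with carry at most $c$.

Fix a plan. We color the runs in order with $c+1$ colors, giving each run a color not represented among the pairs stored when it begins. This is possible because at most $c$ pairs are then stored. The same counting underlies the lower bound for paging of Sleator and Tarjan [16].

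Form a tree with a hub $o$ and one path, or *leg*, attached to it for each color used. The number of vertices in a leg, excluding the hub, is the greatest length of a run of that color. Different colors belong to different runs, so the legs have at most $\Lambda$ vertices in total. We can therefore attach a nonempty *spare leg* to obtain exactly $n$ vertices.

For $v\ne o$, let $v'$ be the neighbor of $v$ toward the hub. With nonzero real parameters $\beta_v,\zeta_v$, put
$$a_o=\beta_oe_o,\qquad a_v=\beta_ve_v+\zeta_ve_{v'},\qquad A=\sum_va_va_v^T. \tag{4.2}$$
The $a_v$ form a basis, so $A$ is positive definite and $a_u^TA^{-1}a_v=\delta_{uv}$. We call $(A^{-1}a_v,a_v)$, or any nonzero multiple of it, *the pair of $v$*. These pairs are mutually conjugate. If the pairs of a set $X$ of nonhub vertices are stored, then
$$C=\sum_{v\notin X}a_va_v^T.$$
Thus storing a pair deletes one edge of the tree.

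Let $Z(X)$ be the component of the hub that remains, and let $\mathbb R^{Z(X)}$ be the space of vectors supported on it. This space is invariant under $C$. It is spanned by the $a_v$ with $v\in Z(X)$, so each of its vectors forms a state with the stored pairs.

Associate the $l$th pair of each run with the $l$th vertex of its leg, counted from the tip. Let $X_i$ be the vertices associated with the pairs stored at the start of run $i$. The *model state* for run $i$ consists of the pairs of $X_i$ and the gradient $e_v$, where $v$ is the tip of the leg of run $i$. By the coloring, this leg does not meet $X_i$.

**LEMMA 4.5.** *Start from the model state for run $i$. The run generates the pairs of its associated vertices, and the step following the run produces a nonzero gradient $h_i$. If $i\le r$, the pairs stored in the ensuing pause are those of $X_{i+1}$, and $h_i$ is supported on $Z_i=Z(X_{i+1})$.*

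*Moreover, the parameters in (4.2) can be chosen so that $(B_i,h_i)$ is free for every $i\le r$, where $B_i=\sum_{v\in Z_i}a_va_v^T$ acts on $\mathbb R^{Z_i}$.*

*Proof.* Let $v$ lie on the leg of run $i$, and suppose that its pair is not stored. Suppose also that $v$ is the tip, or that the pair of the preceding vertex is stored. Then $Ce_v=\beta_va_v$. By (2.2), a step from $e_v$ generates the pair of $v$ and a nonzero multiple of $e_{v'}$. An update always stores the newest pair. Hence the gradient moves one vertex toward the hub at each step of the run, whatever else is discarded.

The run ends with a multiple of some $e_w$. The following step gives, up to scale,
$$h_i=e_{w'}\quad\text{if }w\ne o,\qquad\quad h_i=\sum_{u\in U}\beta_u\zeta_ue_u\quad\text{if }w=o. \tag{4.3}$$
Here $U$ is the set of neighbors of the hub whose pairs are not stored during that step. It includes the neighbor on the spare leg, so $h_i\ne0$. The discards that follow can only enlarge the component of the hub. This proves the first part.

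For $i\le r$, the set $Z_i$ contains the hub, the spare leg, and the leg of run $i+1$. Thus $d=|Z_i|\ge3$. We claim that every pair $(B,h)$, with $B$ positive definite of order $d$ and $h$ cyclic, occurs as $(B_i,h_i)$ for some parameters, up to an orthogonal change of coordinates and a rescaling of $h$.

In the first case of (4.3), apply Lemma 4.4 to the tree $Z_i$ with $w'$ marked.

In the second case, first replace the branches of $Z_i$ that begin in $U$ by a single leg with the same total number of vertices. Mark the vertex of this leg adjacent to the hub and apply Lemma 4.4. The diagonal block of this leg is unreduced tridiagonal, so $h$ is cyclic for it. Within the block, the hub's column of $B$ is a nonzero multiple of $h$. Apply Lemma 4.4 again to this block, with the original branches as the forest and $U$ marked. Now $B$ has graph $Z_i$, and $h$ is proportional to $\sum_{u\in U}B_{uo}e_u$.

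In either case, Cholesky elimination from the leaves toward the hub writes $B=\sum_{v\in Z_i}a_va_v^T$ with nonzero parameters. Since $B_{uo}=\beta_u\zeta_u$ for neighbors $u$ of the hub, the claim follows.

The pairs $(B,h)$ in the claim form a nonempty open set. By Proposition 4.3, each $W_{D,a,q}(B_i,h_i)$, with $h_i$ as in (4.3), is therefore a nonzero polynomial in the parameters. Choose the parameters outside the countably many zero sets. □

### 4.3. Choosing the Pauses

The method need not pass from one model state to the next. We only need it to avoid an algebraic set that the next model state avoids.

*Proof of Theorem 4.1, part 2.* For each plan, fix a matrix as in Lemma 4.5. Say that a state *survives* if, following the plan from that state, the gradient after the final iteration is nonzero. We choose $N_r,N_{r-1},\dots,N_1$ in this order, so that after $N_i$ is chosen the model state for run $i$ survives for every plan. The model states for run $r+1$ survive by Lemma 4.5.

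Suppose that $N_{i+1},\dots,N_r$ have been chosen, and fix a plan. Consider the states at the start of run $i+1$ with the pairs of $X_{i+1}$ and an arbitrary gradient $g\in\mathbb R^{Z_i}$. The model state is among them and survives. By Lemma 2.2, the gradients that do not survive are the zeros of a nonzero polynomial. They are closed under scaling, so a nonzero homogeneous component $\Phi$ of that polynomial vanishes on all of them.

Now start from the model state for run $i$. The first iteration of the pause produces $h_i$, and the stored pairs do not change in the remaining $N_i-1$ iterations. Run $i+1$ therefore begins with the pairs of $X_{i+1}$ and a nonzero multiple of $T_{B_i}^{N_i-1}h_i$. Survival is assured if
$$\Phi\big(T_{B_i}^{N_i-1}h_i\big)\ne0.$$

By (4.1), the values of $N_i$ that fail this test do not contain arbitrarily long arithmetic progressions. Van der Waerden's theorem [17] states that whenever finitely many sets cover the positive integers, one of them contains arbitrarily long arithmetic progressions. There are finitely many plans, so some $N_i$ passes the test for all of them. This completes the induction.

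The model state for run 1 has no stored pairs and is thus an ordinary problem. With the chosen pauses, each plan has $g_{K+1}\ne0$ on one problem, and hence on almost every problem by Lemma 2.2. The union of the finitely many exceptional sets has measure zero. □

We can now show that the bound of §2 is exact.

**COROLLARY 4.6.** *Let $n\ge c+3$ and $r\ge0$. There is a pattern with $r$ pauses such that, on almost every problem, no steady schedule with carry at most $c$ terminates in fewer iterations than (2.3), where $p$ is the number of skips in the pattern.*

*Proof.* Put $L=\lfloor(n-2)/(c+1)\rfloor\ge1$. Take $L_1=\dots=L_r=L$ and $L_{r+1}=n-2-\min\{r,c\}L\ge L$. Then $\Lambda=n-2$. Choose the pauses by Theorem 4.1, and let all later iterations be updated. The gradient is nonzero after
$$K+1=p+rL+L_{r+1}+1=n+p+\max\{r-c,0\}L-1$$
iterations. □

**Example.** Let $n=1002$ and $c=9$. If every run has 101 updates, ten runs suffice for termination, however long the pauses are. If every run has 100 updates, no fixed number of runs suffices for steady schedules of carry 9.

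### 4.4. Pauses of Moderate Length

The pauses above are long because their lengths are our only freedom. Small errors in the line searches supply the same freedom much sooner.

**THEOREM 4.7.** *Let a pattern begin with a run and have infinitely many runs. Suppose that any $c+1$ runs contain at most $n-2$ updates in total, and that every pause has length at least $n$. At each iteration of a pause other than its first, multiply the exact step by $1+\delta_k$. If the problem and the $\delta_k$ are drawn independently from distributions with densities, then with probability one no steady schedule with carry at most $c$ ever terminates.*

*Proof.* A perturbed step gives $g^+=g-(1+\delta_k)tCg$, which still forms a state with the stored pairs. Lemma 2.2 remains valid with the $\delta_k$ included among the parameters.

Fix finitely many initial runs and a plan. Repeat the induction of §4.3, choosing the real numbers $\delta_k$ in pause $i$ instead of its length. Since $(B_i,h_i)$ is free, its orbit lies in no hyperplane, so $h_i$ is cyclic. With $d=|Z_i|\le n$, the pause can produce, up to scale, any nonzero vector
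$$\prod_{l=1}^{d-1}(I-t_lB_i)\,h_i,\qquad t_l\in\mathbb R;$$
any surplus steps are given length zero. The multiples of these vectors contain an open subset of $\mathbb R^{Z_i}$, so $\Phi$ is nonzero at one of them.

Thus some problem and some choice of the $\delta_k$ survive. By Lemma 2.2, almost all do. There are only countably many horizons and plans. □

**Remark.** The errors in Theorem 4.7 may be arbitrarily small. They do not affect Theorem 2.4 or part 1 of Theorem 4.1, whose proofs need exact searches only at updated iterations and immediately after them. The threshold is therefore sharp in this setting as well.

## 5. Conclusions

Limited memory and skipped updates are compatible with quadratic termination, provided that the right pairs are kept. The last pair of a run represents the whole run. Apart from one parity exception, each such pair must be kept to the end if the bound $n+p$ is to hold. A steady method that carries only $c$ pairs across pauses can be sure of combining $c+1$ runs and no more. Each pause beyond the first $c$ then costs $\lfloor(n-2)/(c+1)\rfloor$ additional iterations in the worst case.

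The trade-off in §4 is exact in terms of carry. Since memory $c$ implies carry at most $c$, it determines the total memory required by steady schedules to within one pair. We have not determined whether (2.3) remains optimal when every pause is a single skip, or what can be gained by merging pairs. All of our results concern termination in exact arithmetic and make no claim about rates of convergence.
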